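# A Direct Proof of the Controllability Property in a Fixed Domain Method for Neumann Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** The fixed domain method of Neittaanmäki and Tiba rests on the strong convergence in $H^{1/2}$ of certain optimal traces to a prescribed target. We prove this by writing down one comparison control and integrating by parts once, with no adjoint equation, Hahn–Banach argument or weak limit. The proof applies to well posed Neumann problems with bounded measurable coefficients in bounded Lipschitz sets. For regular coefficients and geometry, we also give short proofs of their penalization result and their gradient formula.

## 1 Introduction

A classical way to handle an unknown domain is to embed it in a fixed one and let a control enforce the boundary condition. For optimal design, we quote Haslinger, Hoffmann and Kočvara [HHK93] and the monograph of Neittaanmäki, Sprekels and Tiba [NST06]. The Neumann case is treated by Neittaanmäki and Tiba [NT08], and later developments in dimension two are due to Murea and Tiba [MT20].

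The model problem in [NT08] is to minimize $\int_\Omega j(x,y(x))\,dx$ over subdomains $\Omega$ of a bounded open set $D\subset\mathbb R^d$, where $y\in H^1(\Omega)$ solves

$$a_\Omega(y,v):=\int_\Omega\big[M\nabla y\cdot\nabla v+a_0yv\big]\,dx=\int_\Omega fv\,dx\qquad\forall v\in H^1(\Omega). \tag{1}$$

Here $(M\xi)_j=\sum_{i=1}^d a_{ij}\xi_i$, the coefficients $a_{ij},a_0$ belong to $L^\infty(D)$, and $f\in L^2(D)$. The matrix $M$ need not be symmetric.

We call the Neumann problem *well posed* in an open set $G\subset D$ if, for each $\ell\in H^1(G)^*$, exactly one $y\in H^1(G)$ satisfies $a_G(y,\cdot)=\ell$, and

$$|y|_{H^1(G)}\le C_G\,|\ell|_{H^1(G)^*}. \tag{2}$$

This follows from the Lax–Milgram lemma when $M$ is uniformly elliptic and $a_0\ge\alpha>0$ (the coercive case). For uniformly elliptic $M$ and Lipschitz $G$, the Fredholm alternative shows that it holds as soon as solutions are unique. It thus expresses the unique solvability of the elliptic problem, which is presupposed throughout [NT08].

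The central result of [NT08] is its Theorem 1, a constructive approximate controllability property. Our main contribution is the proof of this theorem given in Section 2. Section 3 covers the two remaining results of [NT08], with their original numbering, and Section 4 sums up the simplifications.

## 2 A Direct Controllability Argument

Since the work of Lions [Lio68], approximate controllability has usually been proved by duality: an adjoint problem shows that a functional vanishing on all attainable states is null. The proof in [NT08], which refines [NST06, Theorem 5.2.21], is of this type. It derives the optimality system, passes to weak limits in it, and then appeals to the Mazur theorem and a variational argument to obtain strong convergence.

The shortest alternative known to us starts from the density of $L^2$ in $(H^1)^*$, which is obtained by the same duality principle, Brezis [Bre11, Ch. 5]. One then compares the optimal cost with that of a control which nearly reaches the target. This comparison is standard for penalized controllability problems, see Boyer [Boy13]. We keep it, but replace the duality step by a formula for the control.

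Let $\Omega_0\subset D$ be a Lipschitz open set which is a relative neighborhood of $\partial D$, and put $\Gamma=\partial\Omega_0\setminus\partial D$, so that $\bar\Gamma\cap\partial D=\emptyset$. Apart from (2), the convergence proof uses two facts:

- The trace map $H^1(\Omega_0)\to H^{1/2}(\Gamma)$ is continuous and onto [Gri85, Theorem 1.5.1.3].
- $C_c^\infty(\Omega_0)$ is dense in $L^2(\Omega_0)$.

Each penalized cost in this paper has the form $K=\varphi+c|\cdot|^2$ on a Hilbert space, with $c>0$ and $\varphi\ge0$ convex and continuous. The parallelogram law gives $\frac c2|u-v|^2\le K(u)+K(v)-2\inf K$. Hence minimizing sequences converge and $K$ has exactly one minimizer.

The tracking term has exponent $1$ in the statement of [NT08, Theorem 1] and exponent $2$ in its proof. We treat both.

**Theorem 1.** *Assume that the Neumann problem is well posed in $\Omega_0$. Fix $w\in H^{1/2}(\Gamma)$ and $k\in\{1,2\}$. For $\varepsilon>0$, denote by $[u_\varepsilon,y_\varepsilon]$ the optimal pair of*

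$$\underset{u\in L^2(\Omega_0)}{\mathrm{Min}}\Big\{\frac12|y-w|^k_{H^{1/2}(\Gamma)}+\frac\varepsilon2|u|^2_{L^2(\Omega_0)}\Big\}, \tag{3}$$

$$a_{\Omega_0}(y,v)=\int_{\Omega_0}uv\,dx\qquad\forall v\in H^1(\Omega_0). \tag{4}$$

*Then $y_\varepsilon|_\Gamma\to w$ strongly in $H^{1/2}(\Gamma)$ as $\varepsilon\to0$.*

*Proof.* Choose $z\in H^1(\Omega_0)$ with $z|_\Gamma=w$. For any $\Phi\in C_c^\infty(\Omega_0)^d$, let $y_\Phi$ be the solution of (4) with the control

$$u_\Phi=a_0z-\operatorname{div}\Phi\in L^2(\Omega_0). \tag{5}$$

Since $\Phi$ has compact support, integration by parts gives

$$a_{\Omega_0}(y_\Phi-z,v)=\int_{\Omega_0}(\Phi-M\nabla z)\cdot\nabla v\,dx\qquad\forall v\in H^1(\Omega_0). \tag{6}$$

By (2) and the continuity of the trace, $|y_\Phi-w|_{H^{1/2}(\Gamma)}\le C|\Phi-M\nabla z|_{L^2(\Omega_0)^d}$, with $C$ independent of $\Phi$. The cost of $u_\varepsilon$ does not exceed that of $u_\Phi$, so

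$$|y_\varepsilon-w|^k_{H^{1/2}(\Gamma)}\le C^k|\Phi-M\nabla z|^k_{L^2(\Omega_0)^d}+\varepsilon|u_\Phi|^2_{L^2(\Omega_0)}. \tag{7}$$

As $M\nabla z\in L^2(\Omega_0)^d$, we can choose $\Phi$ to make the first term on the right as small as we wish. With $\Phi$ fixed, the second term tends to zero with $\varepsilon$. ∎

*Remark 1.* For smooth data and $w\in H^{3/2}(\Gamma)$, the target is reached exactly in [NT08, Remark 1] by the control $a_0z-\operatorname{div}(M\nabla z)$, where $z$ is an $H^2$ lifting with null conormal derivative. For measurable coefficients this expression need not lie in $L^2$, however smooth $z$ is. In (5) we smooth the flux $M\nabla z$ instead of the lifting. The smoothness of $\Phi$ puts the control in $L^2$, and its compact support takes care of the Neumann condition.

Identity (6) is familiar from the error estimates by equilibrated fluxes that go back to Prager and Synge [PS47]. There the right-hand side is given and a flux is sought, whereas here the flux defines the right-hand side. Compactly supported sources built from extensions of boundary data are also used by Mourgoglou and Poggi [MP26] and by Mourgoglou, Poggi and Ulmer [MPU26], for the weak-* approximation of boundary value problems with $L^p$ data.

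*Remark 2.* In the coercive case, the theorem remains true if (4) is replaced by the equation in the whole of $D$, which is also displayed in [NT08]:

$$a_D(y,v)=\int_{\Omega_0}uv\,dx\qquad\forall v\in H^1(D).$$

Indeed, extend $z$ to $\Omega=D\setminus\bar\Omega_0$ by solving the homogeneous equation with Dirichlet datum $w$. Then $a_\Omega(z,v)$ is a continuous functional of $v|_\Gamma\in H^{1/2}(\Gamma)$ alone. By the Riesz theorem, $a_D(z,v)=\int_{\Omega_0}[\nabla r\cdot\nabla v+rv]\,dx$ for some $r\in H^1(\Omega_0)$. For $u_\Phi=r-\operatorname{div}\Phi$, relations (6), (7) hold with $a_D$ and $\nabla r$ in place of $a_{\Omega_0}$ and $M\nabla z$.

## 3 The Penalized Fixed Domain Problem

Following [NT08], let $\Omega_g=\operatorname{int}\{x\in D\mid g(x)\ge0\}$ and write $H(g)$ for its characteristic function. We put $\chi=1-H(g)$, $\Sigma=\partial\Omega_g$ and

$$Ay=-\operatorname{div}(M\nabla y)+a_0y,\qquad F(y)=(M\nabla y\cdot\nabla g)|_\Sigma,$$

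$$W=\{z\in H^2(D)\mid M\nabla z\cdot n=0\text{ on }\partial D\}.$$

We use the conormal derivative that Green's formula associates with (1). It is printed in [NT08] with the indices of $a_{ij}$ interchanged, which is the same for symmetric coefficients.

The formulation in [NT08] requires states in $H^2(D)$ and $F(y)\in L^2(\Sigma)$, and the necessary smoothness is assumed there without being specified. In this section we make the following assumptions:

- $D$ is of class $C^{1,1}$ and the Neumann problem is well posed in $D$.
- $M$ is Lipschitz and uniformly elliptic on $\bar D$.
- $g\in C^1(\bar D)$ and $\Omega_g$ is Lipschitz.

Like [NT08], we rely on classical elliptic regularity. For such $M$, a weak solution of (1) in a bounded $C^{1,1}$ open set, with right-hand side in $L^2$, belongs to $H^2$ [McL00, Theorems 4.16 and 4.18]. Hence $A:W\to L^2(D)$ is a continuous bijection, and its inverse $T$ is continuous. The map $F:W\to L^2(\Sigma)$ is continuous by the trace theorem.

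Below, $|\cdot|$ and $(\cdot,\cdot)$ refer to $L^2(D)$, and the index $\Sigma$ refers to $L^2(\Sigma)$. The state associated with $u\in L^2(D)$ is $y(u)=T(f+\chi u)$. The fixed domain problem and its penalization are

$$\mathrm{Min}\Big\{\frac12|u|^2\ \Big|\ u\in L^2(D),\ F(y(u))=0\Big\}, \tag{8}$$

$$\underset{u\in L^2(D)}{\mathrm{Min}}\ J_\varepsilon(u),\qquad J_\varepsilon(u)=\frac12|u|^2+\frac1{2\varepsilon}|F(y(u))|_\Sigma^2. \tag{9}$$

From now on $[u_\varepsilon,y_\varepsilon]$ is the optimal pair of (9), and $m_\varepsilon=J_\varepsilon(u_\varepsilon)$. Both results of this section come from expanding the squares:

$$J_\varepsilon(u+v)-J_\varepsilon(u)=\Big[(u,v)+\frac1\varepsilon\big(F(y(u)),FT(\chi v)\big)_\Sigma\Big]+\frac12|v|^2+\frac1{2\varepsilon}|FT(\chi v)|_\Sigma^2. \tag{10}$$

The bracket is the part linear in $v$, so it vanishes at the minimizer $u=u_\varepsilon$. Consequently,

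$$\frac12|u-u_\varepsilon|^2\le J_\varepsilon(u)-m_\varepsilon\qquad\forall u\in L^2(D). \tag{11}$$

**Proposition 1.** *Assume in addition that $\Omega_g$ is of class $C^{1,1}$, that $\bar\Omega_g\subset D$, and that the Neumann problem is well posed in $\Omega_g$. Then (8) has a unique optimal pair $[\hat u,\hat y]$, and*

$$|F(y_\varepsilon)|_\Sigma\le|\hat u|\,\varepsilon^{1/2}.$$

*As $\varepsilon\to0$, we have $u_\varepsilon\to\hat u$ strongly in $L^2(D)$ and $y_\varepsilon\to\hat y$ strongly in $H^2(D)$.*

*Proof.* An admissible control for (8) is obtained as in [NT08]. The solution of (1) in $\Omega_g$ belongs to $H^2(\Omega_g)$. By the Sobolev extension theorem [Gri85, Theorem 1.4.3.1] and a cutoff, it extends to some $\tilde y\in H^2(D)$ with compact support. The function $\mu=A\tilde y-f$ vanishes in $\Omega_g$, so $y(\mu)=\tilde y$. Since $g=0$ on $\Sigma$, the vector $\nabla g$ is normal to $\Sigma$, and the Neumann condition gives $F(\tilde y)=0$.

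For every admissible $\mu$ we have $m_\varepsilon\le J_\varepsilon(\mu)=\frac12|\mu|^2$, and therefore

$$|u_\varepsilon|\le|\mu|,\qquad|F(y_\varepsilon)|_\Sigma\le|\mu|\,\varepsilon^{1/2}. \tag{12}$$

If $0<\eta<\varepsilon$, then $J_\varepsilon\le J_\eta$, and (11) gives

$$\frac12|u_\eta-u_\varepsilon|^2\le m_\eta-m_\varepsilon.$$

Thus $m_\varepsilon$ is monotone. Being bounded, it converges as $\varepsilon\to0$, and the same inequality shows that $u_\varepsilon$ is Cauchy. Call its limit $\hat u$. By the continuity of $T$, we get $y_\varepsilon\to\hat y:=y(\hat u)$ in $H^2(D)$.

From (12), $F(\hat y)=0$ and $|\hat u|\le|\mu|$ for every admissible $\mu$, so $\hat u$ is optimal. It is unique because (8) has a strictly convex cost and a convex admissible set. Finally, take $\mu=\hat u$ in (12). ∎

*Remark 3.* The Cauchy argument is the one used to construct the projection onto a closed convex set. Here it replaces the extraction of weak limits and the passage from weak to strong convergence.

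**Theorem 2.** *Let $\varepsilon>0$ and $u\in L^2(D)$. Exactly one $p\in L^2(D)$ satisfies the transposed adjoint equation*

$$\int_Dp\,Az\,dx=\frac1\varepsilon\int_\Sigma F(y(u))F(z)\,d\sigma\qquad\forall z\in W. \tag{13}$$

*The functional $J_\varepsilon$ is Fréchet differentiable at $u$, and*

$$\nabla J_\varepsilon(u)=u+(1-H(g))p. \tag{14}$$

*Proof.* The substitution $z=Th$ turns (13) into the equivalent relation

$$(p,h)=\frac1\varepsilon\big(F(y(u)),FTh\big)_\Sigma\qquad\forall h\in L^2(D).$$

Since $FT$ is continuous, the Riesz theorem gives a unique solution $p$. Taking $h=\chi v$ shows that the bracket in (10) equals $(u+\chi p,v)$. The other terms on the right of (10) are $O(|v|^2)$, which proves (14). ∎

*Remark 4.* This is the standard transposition method of Lions and Magenes [LM72], and we claim no novelty for it. The proof in [NT08] includes $\chi$ in the operator to be inverted and must therefore perturb it to $\chi+\delta$. Inverting $A$ alone avoids that step.

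The proof of Theorem 2 works for any $\chi\in L^\infty(D)$, in particular for a regularized Heaviside function. It also works with $W=H^2(D)\cap H_0^1(D)$, whenever $A$ maps this space isomorphically onto $L^2(D)$.

At $u=u_\varepsilon$, with adjoint state $p_\varepsilon$, formula (14) gives $u_\varepsilon=-\chi p_\varepsilon$. Hence $Ay_\varepsilon=f-\chi^2p_\varepsilon$, which together with (13) is the optimality system (36), (37) of [NT08].

## 4 Conclusions

For a well posed Neumann problem, the controllability theorem of [NT08] reduces to approximating the single vector field $M\nabla z$ in $L^2$ by test fields. The comparison control is given by (5), and estimate (7) yields strong convergence of the whole family at once. No optimality condition or regularity theory is involved, and the Lipschitz character of $\Omega_0$ enters the proof only through the trace theorem.

Under the smoothness assumptions of Section 3, the convergence of the penalization and the gradient formula both follow from identity (10). As in [NT08], these two results concern a fixed $g$, and differentiation with respect to the geometry is not addressed.
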